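# Arbitrarily Small Interface Errors Can Change the Equation Solved by a Multidimensional Finite-Volume Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned finite-volume solvers decode interface states and pass them through a prescribed numerical flux. We ask whether a small decoding error keeps the computation close to the prescribed equation under mesh refinement. We study scalar conservation laws with smooth flux and a strictly monotone Lax–Friedrichs update on periodic Cartesian grids. In one dimension, the limiting flux changes by at most the flux error. In two or more dimensions, this stability fails for every nonlinear flux.

Suppose that no directional component of the prescribed flux is affine. Then the weak continuum limit can approximate *any* scalar conservation law with Lipschitz flux, on any compact interior range of states, up to a moving frame and a fixed rescaling of time. The decoder is independent of the mesh size and the data. It is periodic in the cell and step indices, and it is arbitrarily close to the cell traces in every $C^m$ norm. The update remains conservative and monotone.

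We also determine exactly which values the limiting flux can take at each state. In three or more dimensions, time-independent errors suffice to make the limiting flux nearly affine. A shared two-input ReLU decoder, with no access to position or time, reproduces these limits approximately if its error need only be uniformly small and the initial state may be slightly perturbed.

## 1 Introduction

A finite-volume scheme reconstructs states at each face, evaluates a numerical flux, and exchanges that flux between two cells. FV-GNO (Anonymous, 2026) replaces the reconstruction by a network and keeps the other two steps. Its authors prove that local balance holds for all network parameters, and they reuse learned reconstructions to initialize models on finer grids. The design assumes that the retained flux supplies the physics while the network supplies a correction.

This raises a question that local balance does not answer. Fix a decoder whose output is within $\varepsilon$ of the classical interface states, and refine the mesh. Which equation does the rollout solve?

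Summing one-step errors gives a bound of order $\varepsilon/h$, which is useless in the limit. In one dimension, paired assembly repairs this estimate, because flux errors accumulate in a potential that obeys a maximum principle. It is natural to expect the same protection in higher dimensions, particularly when the perturbed scheme is monotone and hence $L^1$-contractive.

We show that this expectation is false. An arbitrarily small interface error can sustain a periodic pattern of order-one amplitude. Monotonicity makes the pattern attracting, and its averaged flux governs the continuum limit. Patterns on successively larger scales then reshape the whole flux function.

The results are:

- **Reachable fluxes.** For $d\ge2$, the effective fluxes obtainable with vanishing error fill the convex hull of the graph of the prescribed flux. Any arc of such a flux can be replaced by its chord. For $d\ge3$, time-independent errors suffice for both statements.
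- **Universality.** For $d\ge2$, a flux with no affine directional component can imitate every Lipschitz flux on an interior range of states, up to a moving frame and a rescaling of time. The rescaling does not deteriorate as the error tends to zero, and one decoder serves all initial data in that range.
- **Shared decoders.** Dependence on position and time can be removed. The price is a small perturbation of the initial state and smallness of the error in the uniform norm only.

## 2 Related Work

**Learning inside conservative updates.** FluxGNN (Horie & Mitsume, 2024), (U)NFV (Lichtlé et al., 2026), and FV-GNO place networks inside a flux-form update. The FV-GNO analysis treats balance, representation, and an error floor caused by incompatible volumes. Our volumes and assembly are exact, so that floor is absent. Tan & Bertozzi (2026) prove generic stability of one-dimensional Riemann solutions under $C^2$-small changes of the flux, with learned fluxes as an application. Our errors are equally small in the state variable but vary from face to face.

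**Monotone schemes and homogenization.** Monotone schemes converge to the entropy solution of Kružkov (1970), as shown by Crandall & Majda (1980). Dalibard (2006; 2007) derives effective fluxes for viscous conservation laws with periodic coefficients, and Rezakhanlou (1991) does so for attractive particle systems. Proposition 3.1 is a lattice version of these results and uses their comparison with equilibria. Proposition 4.1 is the familiar comparison principle for Hamilton–Jacobi schemes (Crandall & Lions, 1984). We prove both for completeness. The new results concern the set of effective fluxes that survives as the heterogeneity tends to zero. We know of no earlier description of this set.

**Oscillations and laminates.** Lemma A.2 uses successive oscillations and divergence-free correctors from convex integration (Nash, 1954; De Lellis & Székelyhidi, 2013). That method has produced nonunique continuous solutions of hyperbolic systems (Giri & Kwon, 2021; Chen et al., 2024). Here it supplies one equilibrium of a stable scheme, and further arguments control all equilibria simultaneously. Layering is a standard tool for composites (Milton, 2002). Repeated replacement of arcs by chords goes back to Chacon & Walsh (1976).

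## 3 Method

### 3.1 Finite-volume update with decoded interface states

Consider
$$\partial_tu+\nabla\cdot f(u)=0\quad\text{on }\mathbb T^d,$$
with $f\in C^\infty(\mathbb R;\mathbb R^d)$ and states in $I=[u_-,u_+]$. Fix
$$\alpha>\max_k\max_I|f_k'|,\qquad \lambda=\Delta t/h,\qquad 2d\lambda\alpha<1 .$$
The prescribed numerical flux is
$$\Phi^0_k(a,b)=\tfrac12\big(f_k(a)+f_k(b)\big)-\tfrac\alpha2(b-a).$$

Face $(i,k)$ separates cells $i-e_k$ and $i$, and has traces $(a,b)=(U^n_{i-e_k},U^n_i)$. A decoder replaces them by $(a+\rho^n_{i,k}(a),b)$, which gives
$$U_i^{n+1}=U_i^n-\lambda\sum_{k=1}^d\big(\Phi^n_{i+e_k,k}-\Phi^n_{i,k}\big),\qquad
\Phi^n_{i,k}=\Phi^0_k\big(a+\rho^n_{i,k}(a),b\big).\tag{1}$$

The functions $\rho^n_{i,k}\in C^\infty(I)$ vanish at $u_\pm$. They have an integer period $P$ in $n$ and in each component of $i$, and they do not depend on $h$. Norms include the maximum over $n,i,k$. We always take $1/h$ to be a multiple of $P$.

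Equivalently,
$$\Phi^n_{i,k}=\Phi^0_k(a,b)+g^n_{i,k}(a),\qquad g^n_{i,k}(u_\pm)=0 .$$
Since $\partial_a\Phi_k^0>0$ near $I$, small interface errors $\rho$ and small flux errors $g$ determine each other, continuously in every $C^m$ norm.

We call the decoder *admissible* if $\|g'\|_\infty<\frac14(\alpha-\max_k\max_I|f'_k|)$. The derivatives of $U_i^{n+1}$ with respect to $U_i^n$ and its neighbors are then at least a fixed $\mu>0$. Thus (1) is conservative, monotone, and $L^1$-contractive, and it preserves $I$.

### 3.2 Equilibria and the effective flux

**Proposition 3.1** (Continuum limit). *Fix an admissible decoder.*

*(i) For each $c\in I$, (1) has a unique $I$-valued space–time periodic solution $E^c$ with mean $c$. It is smooth and strictly increasing in $c$. Its mean numerical flux $F(c)$ is smooth, with a Lipschitz bound independent of the decoder.*

*(ii) Let $U^h$ be the rollout from the cell averages of a measurable $u_0:\mathbb T^d\to I$. Let $u^F$ be the entropy solution of $\partial_tu+\nabla\cdot F(u)=0$ with data $u_0$. On bounded time intervals, as $h\to0$,*
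$$U^h(t,x)-E^{u^F(t,x)}\big(\lfloor t/\Delta t\rfloor,\lfloor x/h\rfloor\big)\to0\quad\text{in }L^1 .$$
*In particular, $U^h\to u^F$ weakly.*

We call $E^c$ an *equilibrium* and $F$ the *effective flux*. The object of study is
$$\mathcal G(f)=\Big\{\text{uniform limits of effective fluxes of decoders with }\|\rho\|_{C^m}\to0\text{ for every }m\Big\}.$$
Periods may vary along the sequence. The set is compact in $C(I;\mathbb R^d)$ and contains $f$. It lists the equations that no accuracy requirement on the decoder can exclude.

## 4 Theoretical Analysis

All statements assume the setting of Section 3. Appendix A contains the proofs.

**One dimension protects the equation.**

**Proposition 4.1** (Stability for $d=1$). *Let $U$ be an $I$-valued conservative rollout whose fluxes differ from $\Phi^0(U_{i-1},U_i)$ by at most $\varepsilon$, in any manner. Let $\bar U$ be the classical rollout from the same state. On every interval of cells,*
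$$\Big|h\sum_i(U_i^n-\bar U_i^n)\Big|\le2\varepsilon\,n\Delta t .$$
*Every admissible decoder satisfies $\|F-f\|_\infty\le\|g\|_\infty$. Hence $\mathcal G(f)=\{f\}$.*

**Higher dimensions allow the whole convex hull.**

**Theorem 4.2** (Reachable values and chords). *Let $d\ge2$.*

*(i) The union of the graphs of all $F\in\mathcal G(f)$ equals the convex hull of the graph of $f|_I$.*

*(ii) If $F\in\mathcal G(f)$ and $[a,b]\subset I$, replacing $F$ on $[a,b]$ by its chord gives an element of $\mathcal G(f)$.*

*(iii) The set $\mathcal G(f)$ is convex.*

*For $d\ge3$, parts (i) and (ii) also hold when $\mathcal G(f)$ is defined using only time-independent decoders.*

Let $\ell$ be the affine function that agrees with $f$ at $u_\pm$. Part (ii) gives $\ell\in\mathcal G(f)$, so vanishing errors can remove the nonlinearity altogether.

**Any nonlinearity can be put in its place.** Set
$$N=\operatorname{span}\{f(c)-\ell(c):c\in I\}.$$
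Thus $N=\mathbb R^d$ exactly when no function $\omega\cdot f$ with $\omega\ne0$ is affine on $I$. By Theorem 4.2(i), $F-\ell$ takes values in $N$ for every $F\in\mathcal G(f)$. On interior ranges, this is the only restriction on the shape of a Lipschitz flux.

**Theorem 4.3** (Universality). *Let $d\ge2$, and let $J$ be a compact interval in the interior of $I$. There is $r>0$ such that, for every $G:J\to N$ with $\operatorname{Lip}G\le r$, some element of $\mathcal G(f)$ equals $\ell+G$ on $J$ up to an additive constant.*

*Consequently, for every $m$ and $\varepsilon>0$, there is an admissible decoder with*
$$\|\rho\|_{C^m}\le\varepsilon,\qquad \sup_J|F-\ell-G-\mathrm{const}|\le\varepsilon .$$
*It can be chosen so that $|E^c(n,i)-c|\le\varepsilon$ whenever $P$ divides $n$.*

Suppose $N=\mathbb R^d$. Given any Lipschitz flux $G_0$ on $J$, take $G=\theta G_0$ with $\theta\operatorname{Lip}G_0\le r$. For data in $J$, the continuum limits converge as $\varepsilon\to0$ to
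$$u^{G_0}(\theta t,\ x-\ell't),$$
and $\theta>0$ is independent of $\varepsilon$. The last assertion of the theorem says that the equilibrium pattern is almost invisible in frames saved every $P$ steps.

**Position and time need not be inputs.**

**Theorem 4.4** (A shared autonomous decoder). *Let $d\ge2$, $F\in\mathcal G(f)$, and $\varepsilon,T,R>0$. There are an integer $P$ and continuous piecewise affine functions $\rho_k:\mathbb R^2\to\mathbb R$ with*
$$|\rho_k|\le\varepsilon,\qquad \rho_k(a,a)=0,$$
*such that the following holds for all sufficiently small $h$ with $1/h\in P\mathbb N$.*

*For every $u_0:\mathbb T^d\to I$ of total variation at most $R$, there is an initial state within $\varepsilon$ of its cell averages in every cell, from which the rollout with interface states $(a+\rho_k(a,b),b)$ satisfies*
$$\Big|\int_0^T\!\!\int_{\mathbb T^d}(U^h-u^F)\varphi\Big|\le\varepsilon\|\varphi\|_{C^1}\qquad\text{for all }\varphi\in C^1 .$$

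Each $\rho_k$ is a ReLU network with two inputs. This decoder is exact on constant states, but its update need not be monotone.

## 5 The KPP Example

One FV-GNO benchmark uses $f(u)=(\sin u,\cos u)$. Take $I=[0,4\pi]$ and any $\alpha>1$. The benchmark uses $\alpha=1$, while our proofs need the strict inequality. Here $\ell$ is constant and $N=\mathbb R^2$.

**Reachable dynamics.** By Theorem 4.2, $\theta f+(1-\theta)\ell\in\mathcal G(f)$ for every $\theta\in[0,1]$. Vanishing errors can therefore slow all solutions by any factor, or stop them. On $J=[\pi/4,7\pi/2]$, Theorem 4.3 also gives the fluxes
$$-\theta(\sin u,\cos u)\qquad\text{and}\qquad\theta(u^2/2,\,u^2/2)$$
for a fixed $\theta>0$. The first reverses every characteristic direction. The second is the Burgers equation, computed entirely through the KPP numerical flux.

**Scope.** These are worst-case results for scalar laws. They do not assert that training finds such decoders, and the proof gives no bound on $P$. They show that small interface error does not identify the limiting equation, even together with exact balance, monotonicity, and $L^1$ contraction.

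## 6 Conclusion

In one dimension, paired assembly turns a small interface error into a small change of the equation. In higher dimensions, for a flux with no affine directional component, the same error tolerance permits an arbitrary Lipschitz flux on interior state ranges, up to a moving frame and a rescaling of time. A mesh-independent guarantee for learned multidimensional schemes therefore needs a hypothesis beyond accuracy and contraction. Exact consistency combined with monotonicity is one such hypothesis. Theorems 4.3 and 4.4 show that neither property is sufficient alone.

## References

Anonymous. Learning inside finite-volume computations with effective interface states. Submitted to ICLR 2027, 2026.

R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.

C. Chainais-Hillairet. Finite volume schemes for a nonlinear hyperbolic equation. Convergence towards the entropy solution and error estimate. *M2AN*, 33, 1999.

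R. M. Chen, A. F. Vasseur, and C. Yu. Nonuniqueness for continuous solutions to 1D hyperbolic systems. arXiv:2407.02927, 2024.

M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 43, 1984.

M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Math. Comp.*, 34, 1980.

A.-L. Dalibard. Homogenization of a quasilinear parabolic equation with vanishing viscosity. *J. Math. Pures Appl.*, 86, 2006.

A.-L. Dalibard. Initial layer for the homogenization of a conservation law with vanishing viscosity. *Arch. Ration. Mech. Anal.*, 185, 2007.

C. De Lellis and L. Székelyhidi Jr. Dissipative continuous Euler flows. *Invent. Math.*, 193, 2013.

R. J. DiPerna. Measure-valued solutions to conservation laws. *Arch. Ration. Mech. Anal.*, 88, 1985.

V. Giri and H. Kwon. On non-uniqueness of continuous entropy solutions to the isentropic compressible Euler equations. arXiv:2109.12165, 2021.

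M. Horie and N. Mitsume. Graph neural PDE solvers with conservation and similarity-equivariance. *ICML*, 2024.

S. N. Kružkov. First order quasilinear equations in several independent variables. *Mat. Sbornik*, 81, 1970.

N. Lichtlé et al. (U)NFV: (Un)supervised neural finite volume methods for solving hyperbolic PDEs. *ICLR*, 2026.

G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

F. Rezakhanlou. Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$. *Comm. Math. Phys.*, 140, 1991.

H. K. Tan and A. L. Bertozzi. Generic structural stability for Riemann solutions to $n\times n$ systems of hyperbolic conservation laws. arXiv:2609.28714, 2026.

R. Tijdeman. The chairman assignment problem. *Discrete Math.*, 32, 1980.

## A Theory: Auxiliary Results and Proofs

A *scheme* $S$ is an admissible periodic family of flux errors. Convergence of schemes means convergence of these errors in every $C^m$ norm, uniformly over faces and steps. Let $\mathcal G(S)$ be the set of uniform limits of effective fluxes of schemes converging to $S$. The classical scheme $g=0$ gives $\mathcal G(f)$.

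Put $D=d+1$, write $\sigma=(n,i)\in\mathbb Z^D$, and let $e_0$ be the time direction. For an $I$-valued grid function $U$, define
$$X_0[U](\sigma)=U(\sigma),\qquad X_k[U](\sigma)=\lambda\Phi_{\sigma,k}\big(U(\sigma-e_k),U(\sigma)\big),$$
$$\operatorname{Div}Y(\sigma)=\sum_{k=0}^d\big(Y_k(\sigma+e_k)-Y_k(\sigma)\big).$$
The *residual* of $U$ is $\operatorname{Div}X[U]$, and it vanishes exactly for solutions. To a flux $F$ we associate the curve $\Gamma(c)=(c,\lambda F(c))$. For an effective flux, $\Gamma(c)$ is the mean of $X[E^c]$. The block average is
$$\mathsf AY(\sigma)=P^{-D}\sum_{\tau\in\{0,\dots,P-1\}^D}Y(\sigma+\tau).$$

We use two standard facts.

1. Let $F$ be smooth. An $I$-valued Young measure satisfying all Kružkov inequalities, with initial terms $\int|u_0-q|\varphi(0,\cdot)$, is the Dirac mass at $u^F$ (DiPerna, 1985; Chainais-Hillairet, 1999).
2. Entropy solutions converge in $L^1$ when the data converge in $L^1$ and the fluxes converge uniformly with a common Lipschitz bound. This follows from BV compactness, contraction, and Kružkov uniqueness.

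### A.1 Equilibria

Consider two states with spatial period $Q\in P\mathbb N$. One update multiplies their difference by an averaged Jacobian $\mathsf M$. This matrix is nonnegative and has column sums one. Its diagonal and neighbor entries are at least $\mu$. A product of $dQ$ such matrices has all entries at least $\mu^{dQ}$, so
$$\|\mathsf M_{dQ}\cdots\mathsf M_1W\|_1\le(1-\mu^{dQ})\|W\|_1\qquad\text{if }\textstyle\sum_iW_i=0 .\tag{2}$$

*Proof of Proposition 3.1(i).* The $P$-step update preserves the compact convex set of $I$-valued, $P$-periodic states with mean $c$. Brouwer's theorem gives $E^c$. By (2), it is unique among periodic solutions of any period. It also attracts all $Q$-periodic states of mean $c$ exponentially, uniformly in $c$.

Extend $g$ smoothly beyond $I$. By (2), the implicit function theorem applies at fixed mean, so $E^c$ is smooth in $c$. The vector $\partial_cE^c$ has mean one and is fixed by a strictly positive stochastic matrix. Hence it is positive, and
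$$\kappa\le\partial_cE^c\le\kappa^{-1},\qquad E^{u_\pm}=u_\pm,\tag{3}$$
for some $\kappa>0$ depending on the scheme. Positivity and unit mean give $|F_k'|\le\sup|\partial_a\Phi|+\sup|\partial_b\Phi|$, which is bounded uniformly over admissible schemes. ∎

### A.2 Local equilibrium and the continuum limit

Let $\langle\cdot\rangle_M$ denote the average over a spatial period and over $0\le n<M$. Let $\nabla$ collect the $D$ forward differences.

**Lemma A.1** (Local equilibrium). *Fix a scheme. Let $U$ and $(E^c)_{c\in I}$ be $I$-valued grid functions sharing a spatial period with it, and suppose that the family satisfies (3). They need not be solutions, but assume*
$$\big\langle|\operatorname{Div}X[U]|+\sup_c|\operatorname{Div}X[E^c]|\big\rangle_M\le r .$$
*Define $C$ by $U(\sigma)=E^{C(\sigma)}(\sigma)$. Then*
$$\langle|\nabla C|\rangle_M\le K(r+1/M)^{1/2},$$
*where $K$ depends only on $\mu,\kappa,d,I$.*

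*Proof.* Put $W=U-E^c$. Up to the residuals, $W^{n+1}=\mathsf MW^n$. Let $i,j$ be neighbors, and suppose $c$ lies between $C_i$ and $C_j$. Then $W_i$ and $W_j$ have opposite signs, so
$$|(\mathsf MW)_i|\le(\mathsf M|W|)_i-2\mu\kappa\min(|C_i-c|,|C_j-c|).$$
For other $c$, use $|(\mathsf MW)_i|\le(\mathsf M|W|)_i$. Take $j=i+e_k$, integrate over $c$, and sum over $i$ and $n$. The $\ell^1$ norms telescope, leaving
$$\tfrac12\mu\kappa\big\langle|C(\cdot+e_k)-C|^2\big\rangle_M\le|I|\,r+|I|^2/M,\qquad1\le k\le d .$$

For the time difference, compare one update of $U$ with one update of $E^c$ at $c=C(\sigma)$. By (3), $|C(\sigma+e_0)-C(\sigma)|$ is at most a constant times the sum of the adjacent spatial differences of $C$ and the residuals. This proves the claim for $r\le1$. For $r>1$ it is trivial. ∎

Now let $E^c$ be the equilibria of the scheme. Suppose $O[U](\sigma)$ is a Lipschitz function of finitely many nearby values of $U$ at the same time, with $P$-periodic dependence on $\sigma$. Let $\bar O(c)$ be the mean of $O[E^c]$. Comparing $U$ with $E^{C(\sigma)}$ on one block gives
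$$|\mathsf AO[U](\sigma)-\bar O(C(\sigma))|\le K\sum_{|\tau-\sigma|\le K,\ \tau_0\ge\sigma_0}|\nabla C(\tau)| .\tag{4}$$

*Proof of Proposition 3.1(ii).* First let $u_0$ be continuous, and start from the prepared state $U_i^0=E^{u_0(hi)}(0,i)$. Monotonicity gives, for each $q\in I$,
$$\operatorname{Div}O[U]\le0,\qquad O[U]=X[U\vee E^q]-X[U\wedge E^q].\tag{5}$$
Since equilibria are ordered,
$$\bar O(c)=\operatorname{sgn}(c-q)\big(\Gamma(c)-\Gamma(q)\big).$$

Multiply (5) by a nonnegative smooth test function and sum by parts. Replacing $O$ by $\mathsf AO$ costs $O(h)$. By Lemma A.1 and (4), replacing $\mathsf AO$ by $\bar O(C)$ costs $O(h^{1/2})$. The initial term converges to $\int|u_0-q|\varphi(0,\cdot)$.

Every Young measure of $C$ therefore satisfies the Kružkov inequalities for $F$. The cases $q=u_\pm$ give the weak equation and thus cover $q\notin I$. It follows that $C\to u^F$ in $L^1$, and (3) gives the assertion.

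Next start from the cell averages. On any fixed number of cells, they are within $o(1)$ of a constant $c$, while the prepared state is within $o(1)$ of $E^c$. By attraction and finite propagation, the two rollouts differ at step $n_0$ by at most $\delta(n_0)+o(1)$, where $\delta(n_0)\to0$. Contraction preserves this bound in $L^1$. Let $h\to0$ and then $n_0\to\infty$. General data follow by density, contraction, and (3). ∎

### A.3 One dimension

*Proof of Proposition 4.1.* Let $Z_i^n=\sum_{j<n}(\bar\Phi_i^j-\Phi_i^j)$ be the accumulated flux difference. Then $U_i^n-\bar U_i^n=\lambda(Z_{i+1}^n-Z_i^n)$. The mean value theorem gives $p,q\in[0,\alpha]$ with
$$Z_i^{n+1}=(1-\lambda p-\lambda q)Z_i^n+\lambda pZ_{i-1}^n+\lambda qZ_{i+1}^n-g_i^n ,$$
where $|g_i^n|\le\varepsilon$. The first three terms form a convex combination, so $|Z_i^n|\le n\varepsilon$. Summing over an interval proves the first claim.

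Now take $U=E^c$. By (2), $\bar U$ converges to $c$, so the spatial mean of $Z^n/n$ tends to $f(c)-F(c)$. ∎

### A.4 A divergence-free field close to a curve

The next lemma rests on a simple fact about dimension. The edges of a triangle in $\mathbb R^D$ have a common nonzero normal when $D\ge3$.

**Lemma A.2.** *Let $D\ge3$, let $\Gamma:[a,b]\to\mathbb R^D$ be continuous, and let $\nu$ be a finitely supported probability measure on $[a,b]$. For each $\delta>0$, there are a continuous $w:\mathbb T^D\to[a,b]$ and a smooth divergence-free field $V$ on $\mathbb T^D$ such that*
$$\|V-\Gamma(w)\|_\infty\le\delta,\qquad\int V=\int\Gamma\,d\nu,\qquad\Big|\int w-\int c\,d\nu\Big|\le\delta .$$

*Proof.* **1. Weights.** Choose nodes $a=c_0<\dots<c_m=b$ that contain the support of $\nu$, so that $\Gamma$ oscillates by at most $\delta/2$ between consecutive nodes. Put $v_j=\Gamma(c_j)$.

We modify a continuous probability vector $p(z)$ and a smooth divergence-free field $V(z)$. Initially $p_j=\nu(\{c_j\})$ and $V=\sum_jp_jv_j$. The aim is to concentrate each $p(z)$ on two adjacent nodes while keeping $V-\sum_jp_jv_j$ uniformly small.

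**2. Separating two nodes.** Fix $i,k$ with $k\ge i+2$. Let $\vartheta(\theta)=2\operatorname{dist}(\theta,\mathbb Z)$. For $x,y\in[0,1]$, let $H(x,y,\theta)$ be the projection of
$$x-y+Kxy\big(x-(x+y)\vartheta(\theta)\big)$$
onto $[-(x+y),x+y]$. With $(x,y)=(p_i,p_k)$, set
$$p_i'=H^+,\qquad p_k'=H^-,\qquad p_{i+1}'=p_{i+1}+x+y-|H|,$$
where $H^\pm=\max(\pm H,0)$. Keep the other weights. Then $p'$ is a continuous probability vector, $p_i'p_k'=0$, and $p'=p$ wherever $p_ip_k=0$.

The function
$$(x,y)\mapsto\int_0^1\big|H-(x+y)\operatorname{sgn}(x-(x+y)\vartheta)\big|\,d\theta$$
is continuous and decreases to zero as $K\to\infty$. By Dini's theorem, the convergence is uniform. Since $\vartheta$ is uniformly distributed on $[0,1]$, the $\theta$-means of $(H^+,H^-)$ converge uniformly to $(x,y)$.

**3. Correcting the field.** The change in $\sum_jp_jv_j$ is
$$(H^+-x)(v_i-v_{i+1})+(H^--y)(v_k-v_{i+1}).\tag{6}$$
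It takes values in a fixed subspace of dimension at most two, and hence in a hyperplane. Its $\theta$-mean is small for large $K$.

Subtract that mean, smooth, and project onto a nearby rational hyperplane. This approximates (6) uniformly by $\partial_\theta\Psi(z,\theta)$, where $\Psi$ is smooth and periodic and $\xi\cdot\Psi=0$ for some $\xi\in\mathbb Z^D\setminus\{0\}$. For an integer $M$, put
$$\Psi_M(z)=\Psi(z,M\xi\cdot z),\qquad
W=\frac{(\xi\cdot\nabla)\Psi_M-\xi\operatorname{div}\Psi_M}{M|\xi|^2}.$$
The field $W$ has zero divergence and zero mean, and
$$W=\partial_\theta\Psi(z,M\xi\cdot z)+O(1/M).$$

Set $\theta=M\xi\cdot z$ in $p'$ and replace $V$ by $V+W$. The uniform error increases by an arbitrarily small amount. For large $M$, periodic averaging shows that each $\int p_j$ also changes arbitrarily little.

**4. Iteration.** Apply this operation to all pairs with $k-i\ge2$, in decreasing order of $k-i$. At each point, an operation can add an index to the support only between two indices already there. The smallest interval containing the support therefore never grows.

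After all pairs at distance $s$ have been treated, every support has diameter less than $s$. At the end, only adjacent indices occur together. Take $w=\sum_jp_jc_j$, and choose the finitely many errors to have sum at most $\delta/2$. ∎

### A.5 Reachable values and chords

**Lemma A.3** (Moving one point). *Let $F\in\mathcal G(S)$ and $[a,b]\subset I$. Let $p\in\operatorname{conv}\Gamma([a,b])$ have first coordinate $c_*\in(a,b)$. There is $\tilde F\in\mathcal G(S)$ such that*
$$\tilde F=F\text{ outside }(a,b),\qquad\tilde\Gamma(c_*)=p,\qquad\tilde\Gamma([a,b])\subset\operatorname{conv}\Gamma([a,b]).$$
*This holds for $d\ge2$, and for $d\ge3$ within the class of time-independent schemes.*

*Proof.* First suppose that $F$ is the effective flux of $S$ itself, and that $p=\int\Gamma\,d\nu$ with $\nu$ finitely supported in $[a',b']\subset(a,b)$. Constants below may depend on $S,a,b,a',b'$, but not on $\delta$ or $L$.

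**1. An approximate equilibrium.** Apply Lemma A.2 on $[a',b']$. For $L\in P\mathbb N$, set
$$\hat U(\sigma)=E^{w(\sigma/L)}(\sigma),\qquad Y=X[\hat U].$$
By continuity of $w$, uniformly as $L\to\infty$,
$$\operatorname{Div}Y=o(1),\qquad\mathsf AY(\sigma)=\Gamma(w(\sigma/L))+o(1).$$

Let $V_k^\sharp(\sigma)$ be the average of $V_k$ over the lower $k$-face of the cube $(\sigma+[0,1]^D)/L$. Then $\operatorname{Div}V^\sharp=0$.

Telescoping along lattice paths gives a bounded finite-range convolution $\mathsf B$, depending only on $P$, such that $R-\mathsf AR=\operatorname{Div}\mathsf BR$ for every scalar grid function $R$. The $L$-periodic field
$$Y^*=Y-\mathsf B\operatorname{Div}Y-\mathsf AY+V^\sharp$$
thus satisfies $\operatorname{Div}Y^*=0$. For large $L$, it also satisfies $\|Y^*-Y\|_\infty\le2\delta$.

**2. Making it exact.** Fix $\chi\in C_c^\infty(a,b)$ equal to one near $[a',b']$. Let $C_\sigma$ be the inverse of $c\mapsto E^c(\sigma)$, and put $U^*=Y_0^*$. For small $\delta$, (3) shows that $U^*$ is $I$-valued and that $\chi(C_\sigma(U^*(\sigma)))=1$.

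Define $\tilde S$ by
$$\tilde g_{\sigma,k}(u)=g_{\sigma,k}(u)+\lambda^{-1}\big(Y_k^*-X_k[U^*]\big)(\sigma)\,\chi\big(C_{\sigma-e_k}(u)\big).$$
The coefficient of $\chi$ is $O(\delta)$. The functions $\chi\circ C_\sigma$ form a fixed finite family of smooth functions. Hence $\tilde S\to S$ as $\delta\to0$.

By construction, $U^*$ is an equilibrium of $\tilde S$, and its field is $Y^*$. The mean of $Y^*$ is $p+O(\delta)$. The uniform Lipschitz bound gives $\tilde\Gamma(c_*)=p+O(\delta)$.

**3. The other equilibria.** For $c\notin(a,b)$, the perturbation vanishes on $E^c$, so $\tilde F(c)=F(c)$.

For $c\in[a,b]$, the new equilibrium $\tilde E^c$ lies between $E^a$ and $E^b$. Its residual for the *old* scheme is $O(\delta)$. Apply Lemma A.1 with $M\to\infty$, and then (4) with $O=X$. This gives
$$\tilde\Gamma(c)=\langle\Gamma(C)\rangle+O(\sqrt\delta),\qquad a\le C\le b .\tag{7}$$
The constant does not depend on the new period. A subsequential limit as $\delta\to0$ proves the special case.

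**4. General and time-independent cases.** For general $F$, apply the special case to schemes that converge to $S$ and whose effective fluxes converge to $F$. Represent $p$ by a finitely supported measure, and contract that measure slightly toward $c_*$ to move its support into $(a,b)$. A diagonal sequence and the Arzelà–Ascoli theorem give $\tilde F$.

For a time-independent scheme, uniqueness makes every equilibrium stationary. When $d\ge3$, apply Lemma A.2 on $\mathbb T^d$ to the curve $\lambda F$. Carry out Step 1 on $\mathbb Z^d$ with the spatial components only, and take $U^*=\hat U$. The mean of $U^*$ is $c_*+O(\delta)$, by the last conclusion of Lemma A.2. The remaining steps are unchanged. ∎

*Proof of Theorem 4.2(i) and (ii).* Lemma A.3 with $F=f$ and $[a,b]=I$ reaches every point of the convex hull over an interior state. Over $u_\pm$, the hull contains only the graph point. Conversely, the argument for (7) applies on $I$ to any perturbation of the classical scheme. This proves (i).

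For (ii), consider the compact set of elements of $\mathcal G(S)$ that equal $F$ outside $(a,b)$. Choose one that minimizes the continuous functional
$$\int_{|\xi|=1}\max_{a\le c\le b}\xi\cdot\Gamma(c)\,d\xi .\tag{8}$$
This functional depends only on $\mathcal K=\operatorname{conv}\Gamma([a,b])$. It strictly decreases when $\mathcal K$ is replaced by a proper compact convex subset.

If $\mathcal K$ is not the chord, it has an extreme point $\Gamma(c_*)$ off the chord, with $a<c_*<b$. Use Lemma A.3 to move the value at $c_*$ onto the chord. The new arc lies in $\mathcal K$ and omits that extreme point, so its convex hull also omits it. This contradicts minimality in (8). The argument applies equally to time-independent schemes. ∎

### A.6 Layering two schemes

**Lemma A.4** (Layering). *Let $F_1,F_2\in\mathcal G(S)$. Let $\xi\in\mathbb Z^D$ be primitive, and suppose both functions $\xi\cdot\Gamma_j$ are strictly increasing on $I$. They have the same range. Denote their inverses by $u_j$. Then*
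$$s\longmapsto\tfrac12\Gamma_1(u_1(s))+\tfrac12\Gamma_2(u_2(s))\tag{9}$$
*parametrizes the curve of an element of $\mathcal G(S)$.*

*Proof.* The ranges agree because every effective flux equals $f$ at $u_\pm$. Choose schemes $S_j$ close to $S$, with a common period $P$ and with curves $\Gamma_{S_j}$ within $\delta$ of $\Gamma_j$.

For $L\in2P\mathbb N$, use the flux errors of $S_1$ at sites where $\xi\cdot\sigma\bmod L<L/2$, and those of $S_2$ elsewhere. The resulting scheme is as close to $S$ as the $S_j$ are. Let $U$ be its equilibrium of mean $c$.

Join the equilibrium families of $S_1$ and $S_2$ by the same rule. The joined family satisfies (3). Its residuals are bounded and are supported near the layer boundaries, on a fraction $O(1/L)$ of the sites. Lemma A.1 gives
$$\langle|\nabla C|\rangle=O(L^{-1/2}),\tag{10}$$
uniformly in $c$.

By uniqueness, $U$ and $C$ are invariant under $\Lambda=\{\tau\in P\mathbb Z^D:\xi\cdot\tau=0\}$. Each level $\{\xi\cdot\sigma=m\}$ is finite modulo $\Lambda$, with size independent of $L$. Let $Y(m)$ be the average of $X[U]$ on this level. Conservation gives
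$$\sum_{k=0}^d\big(Y_k(m+\xi_k)-Y_k(m)\big)=0 .$$
Thus $\sum_k\sum_{0\le l<\xi_k}Y_k(m+l)$ is a constant $s$, where the inner sum means $-\sum_{\xi_k\le l<0}$ when $\xi_k<0$.

Fix $M\in P\mathbb N$, and let $\bar Y(m)$ be the average of $Y$ over $m,\dots,m+M-1$. Then
$$\xi\cdot\bar Y(m)=s+O(1/M).$$

Let $L\to\infty$. By (10), for all but a fraction $o(1)$ of the indices $m$, these $M$ levels and their neighbors lie in one layer $j$, and $C$ is within $o(1)$ of a constant $c_m$ there. The $M$ levels meet all residue classes modulo $P$ equally often, so
$$\bar Y(m)=\Gamma_{S_j}(c_m)+o(1).$$
It follows that $\xi\cdot\Gamma_j(c_m)=s+O(\delta+1/M)+o(1)$. Strict monotonicity makes $c_m$ close to $u_j(s)$, where $u_j$ is extended by constants outside its domain.

Averaging over $m$ shows that the mean of $X[U]$ is close to the point (9), uniformly in $c$. The curve (9) is the graph of a continuous function. Let $L\to\infty$, then $M\to\infty$, and finally $\delta\to0$ with $S_j\to S$. ∎

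Taking $\xi=e_0$ shows that $\mathcal G(S)$ is closed under midpoints. Since it is also closed, it is convex. This proves Theorem 4.2(iii).

### A.7 Universality

Chords and convex combinations preserve convexity of each flux component, so they cannot create an arbitrary shape. Oblique layers can. A very small second flux component will determine how the states in two layers move relative to each other.

*Proof of Theorem 4.3.* Rescale the state so that $I=[0,1]$, and enlarge $J$ to $[\eta,1-\eta]$. The case $N=\{0\}$ is trivial. Put $\mathcal H=\mathcal G(f)-\ell$. This set is closed, convex, stable under chord replacement, and contains zero.

**1. Concave profiles.** Call $v\ne0$ *available* if $v=f(c_*)-\ell(c_*)$ for some $c_*$. Taking chords on $[0,c_*]$ and $[c_*,1]$ gives an element of $\mathcal H$ equal to a tent function times $v$. One further chord moves the vertex to any interior point, with a positive height.

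Every concave piecewise affine $\phi$ that vanishes at $0$ and $1$ is a nonnegative combination of tents. Hence
$$t\phi v\in\mathcal H\quad\text{for all sufficiently small }t\ge0,\tag{11}$$
with a threshold that depends only on $\phi$ and $c_*$.

**2. Reparametrization.** Let $v$ be available, and let $\phi$ be as above with (11) valid up to $t=2$. We claim that
$$c\longmapsto\tfrac12\phi\big(c+\psi(c)\big)v\quad\text{belongs to }\mathcal H\tag{12}$$
whenever $\psi(0)=\psi(1)=0$ and $\operatorname{Lip}\psi\le\frac12$. By closedness, we may take $\psi$ piecewise affine.

Suppose first that $\dim N\ge2$, and choose an available $v'$ independent of $v$. Set
$$y_1(c)=c-\psi(c),\qquad y_2(c)=c+\psi(c).$$
These are increasing bijections of $[0,1]$ with slopes in $[\frac12,\frac32]$. Choose an increasing piecewise affine bijection $s$ of $[0,1]$ with the same breakpoints as $\psi$, whose slope falls by a factor of three at each breakpoint. Both functions $\pi_j=s\circ y_j^{-1}$ are then concave.

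By (11) and convexity, for small $t>0$ the fluxes
$$F_1=\ell+t(\pi_1-\mathrm{id})v',\qquad F_2=\ell+\phi v+t(\pi_2-\mathrm{id})v'$$
belong to $\mathcal G(f)$. Choose $\xi\in\mathbb R^D$ with
$$\xi\cdot(1,\lambda\ell')=1,\qquad\xi\cdot(0,v)=0,\qquad\xi\cdot(0,\lambda tv')=1 .$$
Then $\xi\cdot\Gamma_j=\pi_j+\mathrm{const}$, with the same constant for both $j$.

The finitely many slopes of these functions are positive, and they remain positive when $\xi$ is perturbed to a rational direction. Lemma A.4 therefore holds for this $\xi$, by continuity and closedness. At the common value $\pi_j=s(c)$, the layer states are $y_1(c)$ and $y_2(c)$, whose mean is $c$. The resulting flux is
$$\ell(c)+\tfrac12\phi\big(c+\psi(c)\big)v+O(t).$$
Letting $t\to0$ proves (12).

If $\dim N=1$, choose $v'\notin N$ and a nonzero smooth $\beta$ vanishing at $0,c_*,1$. The homogeneous errors $g_k=\epsilon\beta v_k'$ define a scheme $S_\epsilon$ with effective flux $f+\epsilon\beta v'$. This flux has the same chord, the same available vector $v$ at $c_*$, and a second independent available vector. The preceding argument places $\ell+\frac12\phi(\mathrm{id}+\psi)v$ in $\mathcal G(S_\epsilon)$. A diagonal sequence as $\epsilon\to0$ proves (12).

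**3. Arbitrary profiles.** Choose a basis $v_1,\dots,v_m$ of $N$ consisting of available vectors. For small $\tau>0$, Step 2 applies to each $v_l$ and to the two tents determined by
$$\phi_+(u)=\tau u\ \text{ on }[0,1-\eta/2],\qquad\phi_-(u)=\tau(1-u)\ \text{ on }[\eta/2,1].$$

For $c\in J$, both $c\pm\psi(c)$ lie in $[\eta/2,1-\eta/2]$. Averaging (12) for $(\phi_+,\psi_l)$ and $(\phi_-,-\psi_l)$ gives $\frac\tau4(1+2\psi_l)v_l$ on $J$. Averaging over $l$ gives an element of $\mathcal H$ equal on $J$ to
$$\mathrm{const}+\frac{\tau}{2m}\sum_{l=1}^m\psi_lv_l .$$

Write $G-G(\eta)=\sum_lG_lv_l$. Set $\psi_l=2mG_l/\tau$ on $J$, and interpolate linearly to zero at $0$ and $1$. If $r$ is small enough, in terms of $\tau$, $\eta$, and the basis, then $\operatorname{Lip}\psi_l\le\frac12$. This proves the first assertion. The second follows from the definition of $\mathcal G(f)$.

**4. Saved frames.** Given a scheme of period $P$, run it for $MP$ steps, then run the classical scheme for $n_0\in P\mathbb N$ steps, and repeat. The norm of the error does not increase, and the equilibria keep spatial period $P$.

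By (2), a large $n_0$ brings them within $\varepsilon$ of their means at the end of each cycle. With $n_0$ fixed, attraction shows that the new effective flux converges uniformly to the old one as $M\to\infty$. Take the cycle length as the new period. ∎

### A.8 Removing the cell and step indices

We round the scheme while preserving monotonicity, and then store the indices in small offsets of the state. The rounding is an instance of proportional assignment (Tijdeman, 1980).

*Proof of Theorem 4.4.* The initial data form a compact subset of $L^1$. By stability of entropy solutions, it suffices to treat the effective flux $F$ of a scheme $S$ with $\|g\|_\infty$ as small as needed. Take its period $P\ge2$.

**1. Monotone rounding.** In (1), a cell at $\sigma$ with content $u$ sends the shares
$$o_k^+(u)=\lambda\big(\tfrac12\alpha u+\tfrac12f_k(u)+g_{\sigma+e_k,k}(u)\big),\qquad
o_k^-(u)=\tfrac\lambda2\big(\alpha u-f_k(u)\big)$$
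to its neighbors and keeps the remainder. All $2d+1$ shares have derivative at least $\mu$. They sum to $u$, and their values at $u_\pm$ do not depend on $\sigma$.

Let $\eta=|I|/M$ for a large integer $M$. Add to the shares affine functions of size $O(\eta)$, independent of $\sigma$, vanishing at $u_-$, and summing to zero. Choose them so that the increase of each share over $I$ is a multiple of $\eta$.

For each share, mark the points where it has increased by $\eta,2\eta,\dots$. There are $M$ marks in total. Sort them, breaking ties by a fixed rule. At the state $u_-+j\eta$, give each share its value at $u_-$, plus $\eta$ for each of its marks among the first $j$.

The rounded shares are nondecreasing and sum to the state. Each is within $\eta$ of the adjusted share evaluated at the $j$th mark. Summing shows that this mark is within $(2d+1)\eta$ of $u_-+j\eta$.

We obtain a conservative, monotone, $P$-periodic update on $I\cap(u_-+\eta\mathbb Z)$. It fixes $u_\pm$, and its fluxes are within $O(\eta)$ of those of $S$.

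**2. The rounded limit.** Let $Z^q$ be the solution of the rounded scheme starting from a rounded $E^q$. The difference $Z^q-E^q$ is spatially $P$-periodic and starts at size $O(\eta)$. It evolves under the matrices of Section A.1, with zero-sum forcing of size $O(\eta)$. By (2), it remains $O(\eta)$ for all times.

Let $Z$ be the rounded rollout from rounded cell averages. Monotonicity gives $L^1$ contraction, and it gives (5) for the rounded fluxes with $Z^q$ in place of $E^q$. The field in that inequality differs from $O[Z]$ by $O(\eta)$. Moreover, $Z$ has residual $O(\eta)$ for $S$, so Lemma A.1 applies with $r=O(\eta)$.

The proof of Proposition 3.1(ii) therefore shows that $Z\to u^F$ weakly along every sequence with $h\to0$, $\eta\to0$, and data converging in $L^1$. By compactness of the data, for a sufficiently small fixed $\eta$ and all sufficiently small $h$, the required estimate holds for $Z$ with $\varepsilon/2$ in place of $\varepsilon$.

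**3. Storing the indices.** Choose distinct numbers $\zeta(\sigma)\in(-\eta/4,\eta/4)$, indexed by $\sigma\in(\mathbb Z/P)^D$, with zero spatial sum at each time. There is a periodic flux $j=O(\eta)$ such that
$$\operatorname{Div}(\zeta,\lambda j)=0 .$$
Then $U=Z+\zeta$ is a conservative rollout whose flux is the rounded flux plus $j$. Its initial state is within $2\eta$ of the cell averages.

Each value of $U$ determines both $Z$ and $\sigma\bmod P$. The flux in direction $k$ is therefore a function of the two traces alone. It is specified on a finite set of pairs $(a,b)$ with $a\ne b$, and there it differs from $\Phi_k^0(a,b)$ by at most $\|g\|_\infty+O(\eta)$.

Since $\partial_a\Phi_k^0$ is bounded below, this flux equals $\Phi_k^0(a+\rho_k(a,b),b)$ with $|\rho_k|\le\varepsilon$. Extend $\rho_k$ by disjoint piecewise affine bumps supported away from the diagonal. The resulting decoder depends on neither $h$ nor the data, and its rollout is $U$. ∎
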